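\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hmu}{\hat\mu}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{What Unlabeled Anchors Can Buy:\\ Bias--Variance Limits of Private Gradient Release}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient embedding perturbation (GEP) pursues three goals: an unbiased private gradient, noise that does not grow with the dimension $p$, and public anchors that need no labels. We study how far these goals can be combined in one release. Consider $n$ private examples, $m\ge1$ unlabeled anchors with the same feature distribution, a $1$-Lipschitz loss of $K$ model outputs, and a residual Jacobian whose mean squared spectral norm is at most $r^2$. Let $N=n+m$. Under $\rho$-zCDP with $\rho\le1$, we determine up to absolute constants the least worst-case mean squared error at bias $b$, for all $3r/\sqrt N\le b\le r/6$. If also $K\le p$ and $b^2\le r^2\sqrt{K/\rho}/n$, this error is of order
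\[
\frac{r^4}{b^2n^2\rho}\,\min\Big\{p,\;K\Big(1+\frac{r^2}{mb^2}\Big)\Big\}.
\]
Clipping the residual, as GEP does, pays the factor $p$. A new one-pass algorithm with no clipping threshold attains the second term. We also show that the smallest bias compatible with any dimension-free error bound is $\Theta(r/N)$ for large $N$, and that the error grows exponentially as this limit is approached. Both lower bounds extend to $(\epsilon,\delta)$-DP with $\epsilon\le1$ and $\delta\le\epsilon^2/(pN)$.
\end{abstract}

\section{Introduction}

Private gradient descent adds isotropic noise to every update \citep{abadi}, so the energy of its noise is proportional to the number of parameters. GEP \citep{gep} reduces this cost with public \emph{anchor} examples. It estimates a low-dimensional subspace from the anchors, splits each private gradient into an embedding and a residual, and perturbs both parts. Two features set it apart from plain projection. The anchors can be unlabeled, and releasing the residual removes the bias of the projection.

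The residual, however, still receives noise in every direction, and the output is unbiased only if no residual is clipped. The utility bound of GEP therefore involves the largest residual, whereas its subspace analysis controls only the expected one. \citet[Section 3.3]{gep} suggest choosing the clipping threshold from the expected residual, and they leave the resulting bias unanalyzed. This leads to a question about all possible estimators:

\begin{center}
``With unlabeled anchors, how much noise does it take to release the residual with bias at most $b$?''
\end{center}

Table~\ref{tbl:main} gives the answer in high dimension. Here $r$ is the root mean square size of the residual for the worst label, and $s=r^2/b^2$ measures how much of the bias must be removed. Projecting onto the span of all $m$ anchors corresponds to $s\approx m$. One can go well beyond this at polynomial cost: a single anchor permits bias $O(r/\sqrt n)$ with no dependence on $p$. Shortly after $s$ passes the total sample size $N$, the cost becomes exponential. After $s$ passes order $N^2$, every estimator pays for the dimension.

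\begin{table}[h]
\centering
\caption{Optimal dimension-free mean squared error at bias $b=r/\sqrt s$ under $\rho$-zCDP, $\rho\le1$. The first two rows assume $s\ge\max\{36,n\sqrt{\rho/K}\}$. $C$ is an absolute constant.}
\label{tbl:main}
\medskip
\begin{tabular}{lll}
\toprule
Range of $s$ & Optimal error, supremum over $p$ & Theorem\\
\midrule
$s\le\min\{m,N/9\}$ & $\Theta\big(Kr^2s/(n^2\rho)\big)$ & \ref{thm:frontier}\\
$m\le s\le N/9$ & $\Theta\big(Kr^2s^2/(mn^2\rho)\big)$ & \ref{thm:frontier}\\
$CN\log(NK/\rho)\le s\le N^2/20$ & $r^2\exp(\Theta(s/N))$ & \ref{thm:wall}\\
$s\ge CN^2$ & infinite & \ref{thm:wall}\\
\bottomrule
\end{tabular}
\end{table}

The algorithm behind the first two rows is the \emph{residual sweep}. It visits the examples in increasing order of norm while carrying a memory vector. Labeled examples add their gradients to the memory, and unlabeled examples absorb what they can. Only the vectors absorbed by public anchors are released, and each needs noise in just $K$ directions. Because of the ordering, a private example affects only anchors at least as large as itself, so no clipping threshold is needed. When anchors are scarce, some private examples act as hidden anchors, and the public ones serve as a random sample of all the absorbers.

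Our contributions are as follows. (1) We give the residual sweep, whose bias and error are dimension-free under a second-moment bound alone. (2) We prove that for $3r/\sqrt N\le b\le r/6$ the better of the sweep and residual clipping is optimal up to constants, in every dimension. (3) We prove an exponential lower bound at smaller bias and match its exponent up to a constant in the range of Table~\ref{tbl:main}. All results concern one gradient release. The upper bounds require anchors drawn from the private feature distribution, and the lower bounds hold even with such ideal anchors.

\subsection{Related work}

Two lines of work are close to ours. One uses public data to reduce the dimension, and the other studies the bias of private estimators.

In the first line, \citet{zhou} and \citet{gep} project gradients onto a public subspace. \citet{ji} and \citet{balog} release noisy weights on public points. \citet{lowy} and \citet{ullah} prove lower bounds with labeled public data. \citet{ullah} also obtain optimal dimension-free rates for generalized linear models with bounded features, by projecting onto the span of unlabeled public data. For $K=1$ and bounded features, the upper bound in the first row of Table~\ref{tbl:main} is essentially this span projection. The lower bounds in these papers concern total error and do not treat bias as a separate constraint. For obstacles to dimension-free estimation without public data, see \citet{gaucher}.

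In the second line, \citet{kamath} prove that one-dimensional private mean estimation with unit variance and bias $b$ has error $\Omega(1/(n\epsilon b)^2)$ when $\delta$ is small. \citet{nikolov} show that Gaussian noise is nearly optimal among exactly unbiased mechanisms on a known bounded domain. Neither paper has public data. To our knowledge, the dependence on the number of anchors, the $b^{-4}$ regime and the exponential regime are new.

We use several known techniques. The sweep combines Kaczmarz-type projections, the stability of nonexpansive iterations \citep{hardt}, and sample-and-aggregate \citep{nissim}, which PATE also uses to label public points \citep{pate}. The lower bounds build on fingerprinting \citep{buv,dssuv}. The exponential regime is inspired by polynomial methods for unseen species \citep{orlitsky,wuyang}.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\Ball$ for the unit ball of $\R^K$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $x\wedge x'=\min\{x,x'\}$.

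Let $f_\theta(x)\in\R^K$ be a model, and let the loss be $1$-Lipschitz in the model's outputs. An individual gradient is $\nabla_\theta f_\theta(x)\,y$, where $y\in\Ball$ is the derivative of the loss. Only $y$ depends on the label. Fix $\theta$ and an orthonormal anchor basis $B$ computed from separate data; $B$ may be empty. The residual gradient is
\[
g=Jy,\qquad J=(I-B^TB)\nabla_\theta f_\theta(x).
\]
We let $p$ be the dimension of the residual space and regard $J$ as a $p\times K$ matrix.

An estimator $\hmu$ receives $n\ge1$ private examples $z_i=(J_i,y_i)$ drawn from a distribution $\cD$. It also receives $m\ge1$ anchors $A_1,\dots,A_m$ drawn from the law of $J$. All $N=n+m$ draws are independent. The estimator may label the anchors as it likes, for instance at random. Its target is $\mu=\E_\cD[Jy]$. For $0<r\le S\le\infty$, let
\[
\cP(r,S)=\{\cD:\ \E\|J\|^2\le r^2,\ \ \|J\|\le S\text{ almost surely}\}.
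\]
Thus $r$ bounds the expected residual and $S$ bounds the largest one. Every such distribution arises from a linear model with a linear loss.

\begin{definition}[Privacy]
Let $\nu,\nu'$ be the output laws for the same anchors and two private datasets that differ in one example. The estimator is $\rho$-zCDP if the R\'enyi divergences always satisfy $D_\lambda(\nu\|\nu')\le\lambda\rho$ for all $\lambda>1$. It is $(\epsilon,\delta)$-DP if $\nu(E)\le e^\epsilon\nu'(E)+\delta$ always holds for all events $E$.
\end{definition}

Privacy is required on all inputs. If a statistic lies in a public subspace and has sensitivity $\Delta$, then isotropic Gaussian noise of variance $\Delta^2/(2\rho)$ in that subspace makes it $\rho$-zCDP. Also, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP \citep{bun}. We assume $0<\rho\le1$ throughout.

\begin{definition}[Optimal error at bias $b$]
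The \emph{bias} of $\hmu$ is $\sup_\cD\|\E\hmu-\mu\|$ and its \emph{error} is $\sup_\cD\E\|\hmu-\mu\|^2$, where $\cD$ ranges over $\cP(r,S)$. Expectations are over the private data, the anchors and the noise. We write $V^*(b)$ for the infimum of the error over $\rho$-zCDP estimators with bias at most $b$.
\end{definition}

We constrain the bias separately because it survives repetition. Averaging releases on fresh examples and anchors removes variance but leaves the bias unchanged.

\section{Releasing the residual gradient}

Section~\ref{sec:alg} presents the residual sweep, and Section~\ref{sec:err} bounds its bias and error. Section~\ref{sec:lower} gives the matching lower bound. Section~\ref{sec:wall} treats smaller bias. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{The residual sweep and its privacy analysis}
\label{sec:alg}

A \emph{sweep} takes a list of items, each with a matrix $J$ and a key. An item is either a \emph{source}, which carries a gradient $g$, or a \emph{sink}, which carries a closed convex set $\mathcal C$. The sweep starts from $w=0$ and visits the items in increasing order of $\|J\|$, breaking ties by key. It performs
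\[
\text{at a source: }\ w\leftarrow w+g;\qquad
\text{at sink $j$: }\ e_j=\Pi_{\mathcal C_j}(w),\quad w\leftarrow w-e_j,
\]
where $\Pi_{\mathcal C}$ is Euclidean projection. Algorithm~\ref{alg:sweep} averages several sweeps and perturbs the vectors absorbed by the anchors.

\begin{algorithm}[h]
\caption{Residual sweep}
\label{alg:sweep}
\begin{algorithmic}[1]
\STATE \textbf{Input:} private examples; anchors; an integer $1\le s\le\max\{n,m\}$; privacy parameter $\rho$.
\STATE Give each example and each anchor an independent uniform key in $[0,1]$.
\STATE Draw $T\sim\mathrm{Bin}(s,1/2)$ and set $t=T\wedge m$. If $T=0$, return $0$.
\IF{$s\le m$}
\STATE Set $L=n$ and $\alpha=2(s-T)/s$.
\STATE Run one sweep per private example, with that example as the only source. The sinks are $A_1,\dots,A_t$, with $\mathcal C_j=\mathrm{range}(A_j)$.
\ELSE
\STATE Set $L=\lfloor n/s\rfloor$ and $\alpha=2T/(st)$. Form $L$ disjoint blocks of $s$ private examples.
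\STATE Run one sweep per block. Its first $s-T$ examples are sources. Its next $T-t$ examples and $A_1,\dots,A_t$ are sinks. A sink with matrix $J$ has $\mathcal C=J\Ball$.
\ENDIF
\STATE For $j\le t$, let $\bar e_j$ be the average over the $L$ sweeps of the vector absorbed by $A_j$.
\STATE Draw independent $\xi_j\sim\mathcal N\big(0,\frac{2\|A_j\|^2}{L^2\rho}P_j\big)$, where $P_j$ projects onto $\mathrm{range}(A_j)$.
\STATE Return $\hmu=\alpha\sum_{j\le t}(\bar e_j+\xi_j)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:privacy}
Algorithm~\ref{alg:sweep} is $\rho$-zCDP.
\end{theorem}

The algorithm uses neither $r$ nor $S$. When $s\le m$, all projections are linear, so the $n$ sweeps can be merged into one. In both cases, after sorting, the algorithm performs $O(N)$ vector additions and projections onto sets of dimension at most $K$. For $K=1$ its running time is $O(Np+N\log N)$.

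\subsection{An analysis of the bias and the error}
\label{sec:err}

A sink does not know its own gradient, but that gradient lies in its set $\mathcal C$. Projection therefore shrinks the memory at least as much as subtracting the true gradient would. On average this cancels the drift caused by the sources.

\begin{lemma}
\label{lem:sweep}
Run a sweep on $s$ independent examples from $\cD\in\cP(r,\infty)$ with independent uniform keys. Let the first $T\sim\mathrm{Bin}(s,1/2)$ examples be sinks, either all with $\mathcal C=J\Ball$ or all with $\mathcal C=\mathrm{range}(J)$, and let the rest be sources. Then $u=\frac2s\sum_{j\le T}e_j$ satisfies
\[
\|\E u-\mu\|\le 2r/\sqrt s,\qquad \E\|u-\mu\|^2\le 12r^2/s .
\]
\end{lemma}

\begin{theorem}
\label{thm:utility}
On $\cP(r,\infty)$, Algorithm~\ref{alg:sweep} has bias at most $2r/\sqrt s$ and error at most
\[
\frac{16r^2}{n}+\frac{32r^2}{s\wedge m}\Big(1+\frac{Ks^2}{n^2\rho}\Big).
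\]
\end{theorem}

\subsection{A matching lower bound}
\label{sec:lower}

\begin{theorem}
\label{thm:frontier}
Let $3r/\sqrt N\le b\le r/6$. For $d\in\{K,p\}$, put $s_d=\max\{r^2/b^2,\;n\sqrt{\rho/d}\}$. Then
\begin{equation}
\label{eq:frontier}
V^*(b)\;\asymp\;\frac{r^2}{n}+\frac1{n^2\rho}\min\Big\{pS^2,\;\;pr^2s_p,\;\;Kr^2s_K\Big(1+\frac{s_K}{m}\Big)\Big\}.
\end{equation}
The lower bound also holds, with $\rho=\epsilon^2$, for $(\epsilon,\delta)$-DP estimators when $\epsilon\le1$ and $\delta\le\epsilon^2/(pN)$.
\end{theorem}

The three terms of the minimum are attained by clipping at $S$, by clipping at $r\sqrt{s_p}$, and by the residual sweep. For $(\epsilon,\delta)$-DP in the stated range, the upper and lower bounds differ by a factor $O(\log(1/\delta))$.

The hard distribution consists of clusters of mass about $1/s$. Each cluster has hidden directions and hidden label means. An estimator with small bias must recover the contribution of a typical cluster, and it has two ways to do so. If no anchor falls in the cluster, the directions must come from private data, which costs the full dimension. If an anchor does fall there, the label means still have to be released. When $s>m$ this second event has probability only about $m/s$, so the response and its noise must be scaled up by $s/m$.

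\subsection{The smallest dimension-free bias}
\label{sec:wall}

\begin{theorem}
\label{thm:wall}
There are absolute constants $c,C>0$ such that the following hold for $s=r^2/b^2$ and every $S\ge r$.
\begin{enumerate}
\item[(a)] If $s\ge CN\log N$, then $V^*(b)\gtrsim\min\{pr^2/(n^2\rho),\;r^2e^{cs/N}\}$.
\item[(b)] If $s\ge CN^2$, then $V^*(b)\gtrsim pr^2/(n^2\rho)$.
\item[(c)] If $N\le s\le N^2/20$, then $V^*(b)\lesssim Kr^2N^4e^{Cs/N}/\rho$.
\end{enumerate}
Parts (a) and (b) also hold, with $\rho=\epsilon^2$, for $(\epsilon,\delta)$-DP estimators when $\epsilon\le1$ and $\delta\le\epsilon^2/(pN)$.
\end{theorem}

To use a cluster without paying for the dimension, an estimator must meet it twice: once among the anchors for its direction, and once among the private examples for its label. The expected response is thus a polynomial in the cluster's mass with a double zero at the origin, while the true contribution is linear in the mass. The proof quantifies how hard it is for the first to approximate the second.

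Exact unbiasedness is expensive even in the exactly low-rank case. Lemma 3.1 of \citet{gep} recovers a rank-$k$ gradient subspace from $k$ anchors, provided that the distribution gives no mass to lower-dimensional flats. Without that condition, no finite number of unlabeled anchors suffices. The next statement adapts the $\chi^2$ argument of \citet{nikolov}.

\begin{proposition}
\label{prop:rank}
Let $K=1$. Suppose a $\rho$-zCDP estimator is unbiased whenever $J$ lies almost surely in the unit ball of some subspace of dimension at most $k$. Then $\E\|\hmu-\mu\|^2\ge p/(7n^2\rho)$ at every such distribution whose subspace has dimension less than $k$.
\end{proposition}

\section{Comparison with GEP}

GEP clips the residuals at a threshold $S_2$ and adds isotropic noise of energy $2pS_2^2/(n^2\rho)$. We compare this with the optimum for $b$ in the range of Theorem~\ref{thm:frontier}.

\textbf{Only the expected residual is bounded.} Let $S=\infty$, $K\le p$ and $s=r^2/b^2\ge n\sqrt{\rho/K}$. A constant residual of norm $r$ forces $S_2\ge r/2$. A residual of norm $2S_2$ that occurs with probability $r^2/(4S_2^2)$ then forces $S_2\ge r^2/(4b)$. So the best threshold gives error of order $pr^2s/(n^2\rho)$, whereas
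\[
V^*(b)\asymp\frac{r^2s}{n^2\rho}\min\Big\{p,\;K\Big(1+\frac sm\Big)\Big\}.
\]
For $s\le m$, every admissible threshold loses a factor of order at least $p/K$.

\textbf{The largest residual is bounded.} Let $S=r$, the most favorable case for GEP. With $S_2=r$ it is unbiased. By \eqref{eq:frontier}, its error is within a constant of $V^*(b)$ exactly when $p\lesssim Ks_K(1+s_K/m)$.

\textbf{The value of true labels.} If the anchors had true labels, their average gradient would be unbiased with error at most $r^2/m$. The growth in the last three rows of Table~\ref{tbl:main} is therefore caused by the missing labels.

\section{Conclusion}

With unlabeled anchors from the private feature distribution, a residual gradient can be released with bias $O(r/\sqrt N)$ at a polynomial cost that does not depend on the dimension. We determined this cost up to constants and showed that no dimension-free estimator has bias below order $r/N$. We have not determined the sharp error between the ranges of Table~\ref{tbl:main}, and we make no claim about training that reuses the same data. The factor $K$ in the lower bound uses general loss derivatives in $\Ball$ and may be improvable for a specific loss such as cross-entropy.

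\appendix
\section{Missing Proofs}
\label{sec:proofs}

\subsection{The residual sweep}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
Fix the anchors, the keys and $T$. Delete from a sweep one private item with matrix $J$. Nothing changes before its position. Just after that position the two memories differ by at most $\|J\|$, because a source adds an element of $J\Ball$ and a private sink removes one. Later sources leave the difference unchanged. At a later sink, firm nonexpansiveness of projection onto a closed convex set gives
\[
\|e_j-e_j'\|^2+\|(w-e_j)-(w'-e_j')\|^2\le\|w-w'\|^2 .
\]
Telescoping yields $\sum_j\|e_j-e_j'\|^2\le\|J\|^2$. Every later anchor has $\|A_j\|\ge\|J\|$, so
\[
\sum_{j\le t}\|e_j-e_j'\|^2/\|A_j\|^2\le1 .
\]
Anchors with $A_j=0$ absorb nothing and are omitted.

A replacement is a deletion followed by an insertion, and each private example occurs in at most one sweep. Hence $(\bar e_j/\|A_j\|)_{j\le t}$ has sensitivity at most $2/L$. It lies in the public subspace $\prod_j\mathrm{range}(A_j)$, where it receives noise of variance $(2/L)^2/(2\rho)$. The rest is post-processing, and the keys and $T$ are independent of the data.
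\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
The pairs (example, key) are i.i.d., so we may equivalently choose each role by an independent fair coin. Condition on all examples, including their unobserved $y$, and on all keys. This fixes the order. Suppose the next item has gradient $g$. As a source it produces the memory $w+g$. As a sink it produces a memory of norm at most $\|w-g\|$, since $g\in\mathcal C$. The expected squared norm after this step is thus at most
\[
\tfrac12\|w+g\|^2+\tfrac12\|w-g\|^2=\|w\|^2+\|g\|^2 .
\]
So the final memory satisfies $\E\|w_{\rm end}\|^2\le sr^2$. Now
\[
u=\frac2s\sum_{\text{sources}}g-\frac2s\,w_{\rm end}.
\]
The first term has mean $\mu$ and variance at most $2r^2/s$. Both claims follow, using $(\sqrt2+2)^2\le12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:utility}]
Given $T$, the noise is centered and contributes at most $2\alpha^2tKr^2/(L^2\rho)$ to the error. Let $\tilde\mu$ be the output without noise.

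\emph{Case $s\le m$.} Let $\mathcal F$ consist of $T$, the anchors and their keys. All projections are linear. Given $\mathcal F$, the total absorbed in a sweep is therefore a sum of terms $\psi$, one for each source, and each depends only on that source and its key. Moreover $\|\psi\|\le2\|g\|$. Applying this to the sweep of Lemma~\ref{lem:sweep}, with the anchors as sinks, gives
\[
\E[u\mid\mathcal F]=\tfrac2s(s-T)\,\E[\psi\mid\mathcal F]=\E[\tilde\mu\mid\mathcal F].
\]
This proves the bias bound. Since $\alpha\le2$, the conditional variance of $\tilde\mu$ is at most $16r^2/n$. By Jensen's inequality the error is at most $16r^2/n+12r^2/s+8Kr^2s/(n^2\rho)$.

\emph{Case $m<s\le n$.} Each block is a sweep as in Lemma~\ref{lem:sweep}. Given $T\ge1$, its absorbed vectors $e_1,\dots,e_T$ are exchangeable, and $\E\|e_j\|^2\le r^2$ because $e_j\in J_j\Ball$. Given their unordered collection, the $t$ vectors belonging to anchors are a sample without replacement. Thus $\alpha\sum_{j\le t}e_j$ has conditional mean $u$ and expected conditional variance at most $\alpha^2tr^2$. Whether $t=m$ or $t=T$, we have
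\[
\alpha^2t=\frac{4T^2}{s^2t}\le\frac4m .
\]
When $T=0$, both $u$ and the output vanish. So one block has bias at most $2r/\sqrt s$ and error at most $12r^2/s+4r^2/m\le16r^2/m$. By convexity the same bounds hold for the average $\tilde\mu$. Since $L\ge n/(2s)$, the noise adds at most $32Kr^2s^2/(mn^2\rho)$.
\end{proof}

\subsection{The hard distributions}

In this subsection $\hmu$ has finite error $V$. It is either $\rho$-zCDP, or $(\epsilon,\delta)$-DP with $\rho=\epsilon^2\le1$ and $\delta\le\rho/(pN)$.

\begin{lemma}
\label{lem:decouple}
Fix the anchors, let the private examples be i.i.d., and let the vector $u$ be a fixed function of $\hmu$. Let $Z=Z(z_i)$ vanish outside an event $E$ of probability $\beta$ determined by $z_i$. Suppose that $\E Z=0$, that $\E ZZ^T\preceq\beta\sigma^2I$ with $\sigma\ge1$, and that $\|Z\|^2\lesssim\beta pN$. Then
\[
|\E\ip{u,Z}|\lesssim\beta\sigma\sqrt{\rho\,\E\|u\|^2}.
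\]
\end{lemma}

\begin{proof}
Let $\nu_z$ be the law of $u$ given $z_i=z$, and let $\nu$ be its marginal law. Since $\E Z=0$,
\[
\E\ip{u,Z}=\E_z\int\ip{u,Z(z)}\,d(\nu_z-\nu).
\]
The laws $\nu_z$ and $\nu$ are mixtures, with the same weights, of output laws on neighboring datasets.

Under zCDP, joint convexity gives $\chi^2(\nu_z\|\nu)\le e^{2\rho}-1\le7\rho$. Two applications of Cauchy--Schwarz then bound the absolute value of the display by
\[
\sqrt{7\rho}\;\E_z\Big[1_E\sqrt{\E_\nu\ip{u,Z(z)}^2}\Big]\le\sqrt{7\rho}\,\sqrt\beta\,\sqrt{\beta\sigma^2\E\|u\|^2}.
\]

Under $(\epsilon,\delta)$-DP, we have $|\nu_z-\nu|\le2\epsilon\nu+\zeta_z$, where $\zeta_z=(\nu_z-e^\epsilon\nu)_++(\nu-e^\epsilon\nu_z)_+$. The term $2\epsilon\nu$ is handled as above. The measure $\zeta_z$ has mass at most $2\delta$ and satisfies $\zeta_z\le\nu_z+\nu$. Its contribution is therefore at most
\[
\sup\|Z\|\,\sqrt{2\delta\beta}\,\sqrt{2\E\|u\|^2}\lesssim\beta\sqrt{\rho\,\E\|u\|^2}.\qedhere
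\]
\end{proof}

\textbf{Construction.} Choose positive integers $q,K',d$ with $K'\le K$ and $qK'd\le p$. Choose an amplitude $a\le S$ and masses $\beta_1,\dots,\beta_q$ with $\sum_j\beta_j\le1$ and $a^2\sum_j\beta_j\le r^2$. Index $qK'd$ of the coordinates by $(j,l,h)\in[q]\times[K']\times[d]$. Draw hidden parameters $\tau_{jl}$ and $\vartheta_{jlh}$ independently and uniformly from $[-1,1]$.

An example belongs to cluster $j$ with probability $\beta_j$, and it equals $(0,0)$ with the remaining probability. In cluster $j$, draw independent signs $x_{lh}$ with means $\vartheta_{jlh}$ and $\eta_l$ with means $\tau_{jl}$. For $l\le K'$, column $l$ of $J$ has entry $ax_{lh}/\sqrt d$ at coordinate $(j,l,h)$, and $y_l=\eta_l/\sqrt{K'}$. All other entries are zero.

In a cluster $\|J\|=a$ and $\|y\|=1$, so the distribution belongs to $\cP(r,S)$. Block $j$ of its mean is
\[
\mu_j=a\beta_jv_j,\qquad v_j=\big(\tau_{jl}\vartheta_{jlh}/\sqrt{K'd}\big)_{l,h},\qquad \|v_j\|\le1,\qquad \E\|v_j\|^2=\tfrac19 .
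\]
From now on, expectations include the hidden parameters. Let $I_j$ indicate that some anchor lies in cluster $j$, so that $\E I_j\le\gamma_j:=1\wedge m\beta_j$. Define
\[
H_j=\E[I_j\ip{\hmu_j,v_j}],\qquad U_j=\E[(1-I_j)\ip{\hmu_j,v_j}],\qquad V_j=\E\|\hmu_j-\mu_j\|^2 .
\]
Note that $\sum_j\sqrt{V_j}\le\sqrt{qV}$.

\begin{lemma}
\label{lem:trace}
If $q\beta_j\gtrsim1/N$, then
\[
|H_j|\lesssim n\beta_j\sqrt{\frac{\rho\gamma_jV_j}{K'}},\qquad |U_j|\lesssim n\beta_j\sqrt{\frac{\rho V_j}{K'd}} .
\]
\end{lemma}

\begin{proof}
Let $\tau$ be uniform on $[-1,1]$, and let $\eta_1,\dots,\eta_k$ be conditionally independent signs with mean $\tau$. The posterior mean of $\tau$ is $\sum_i\eta_i/(k+2)$. Hence every function $f$ of the signs satisfies
\begin{equation}
\label{eq:fp}
2\,\E[f\tau]=\E\Big[f\sum_i(\eta_i-\tau)\Big].
\end{equation}

The parameter $\tau_{jl}$ affects the data only through the signs $\eta_{il}$ of the private examples $i$ in cluster $j$. Condition on the cluster assignments and on all variables other than $\tau_{jl}$ and these signs. Apply \eqref{eq:fp} with $f=\sum_h\hmu_{jlh}\vartheta_{jlh}$ and sum over $l$. This gives
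\[
2\sqrt{K'd}\,H_j=\sum_{i=1}^n\E[I_j\ip{\hmu_j,Z_i}],\qquad
Z_i=1\{i\text{ in cluster }j\}\big(\vartheta_{jlh}(\eta_{il}-\tau_{jl})\big)_{l,h}.
\]
When $I_j=0$, the parameter $\vartheta_{jlh}$ also affects only private examples. The same argument with $f=\hmu_{jlh}\tau_{jl}$ gives
\[
2\sqrt{K'd}\,U_j=\sum_{i=1}^n\E[(1-I_j)\ip{\hmu_j,Z_i'}],\qquad
Z_i'=1\{i\text{ in cluster }j\}\big(\tau_{jl}(x_{ilh}-\vartheta_{jlh})\big)_{l,h}.
\]

Now condition only on the hidden parameters and the anchors, which determine $I_j$. Both $Z_i$ and $Z_i'$ are centered, so we may replace $\hmu_j$ by $u=\hmu_j-\mu_j$. Their covariance matrices are at most $\beta_jd\,I$ and $\beta_jI$, respectively. Their squared norms are at most $4K'd\le4p/q\lesssim\beta_jpN$. Apply Lemma~\ref{lem:decouple} with $\sigma=\sqrt d$ and with $\sigma=1$. Finally, remove the conditioning by Cauchy--Schwarz, using $\E I_j\le\gamma_j$ for the first bound.
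\end{proof}

\begin{lemma}
\label{lem:dichotomy}
Let $1\le q\le p$, $a\le S$, $1/N\lesssim q\beta\le1$ and $q\beta a^2=r^2$. Put $\gamma=1\wedge m\beta$. If $\hmu$ has bias at most $r\sqrt\beta/6$, then one of the following holds:
\[
\text{\rm(i)}\ \ V\gtrsim\frac{pa^2}{n^2\rho};\qquad\quad
\text{\rm(ii)}\ \ V\gtrsim\frac{Kr^2}{\gamma\beta n^2\rho}\ \ \text{and}\ \ V+r^2\beta\gtrsim\frac{r^2\beta}{\gamma}.
\]
If $q=p$, then {\rm(i)} holds.
\end{lemma}

\begin{proof}
Use equal masses $\beta$, with $K'=K\wedge\lfloor p/q\rfloor$ and $d=\lfloor p/(qK')\rfloor$. Then $qK'd\ge p/2$. Put $\Lambda=\E\|\mu\|^2=qa^2\beta^2/9=r^2\beta/9$. The bias is at most $\sqrt\Lambda/2$, so
\[
a\beta\sum_j(H_j+U_j)=\E\ip{\hmu,\mu}\ge\Lambda/2 .
\]
Hence $\sum_jU_j$ or $\sum_jH_j$ is at least $qa\beta/36$. In the first case, Lemma~\ref{lem:trace} gives $V\gtrsim a^2qK'd/(n^2\rho)$, which is (i).

In the second case it gives $V\gtrsim a^2qK'/(\gamma n^2\rho)$. If $K'=\lfloor p/q\rfloor$, and in particular if $q=p$, this again implies (i). Otherwise $K'=K$, and we have the first part of (ii). For the second part, the $I_j$ are independent of the hidden parameters, so
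\[
\Lambda/4\le\E\sum_jI_j\ip{\hmu_j,\mu_j}\le\sqrt{\E\|\hmu\|^2\,\gamma\Lambda}\le\sqrt{2(V+\Lambda)\gamma\Lambda}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:frontier}}

Put $W(s)=Kr^2s^2/((s\wedge m)n^2\rho)$. This function is increasing, and it is within a factor $2$ of $Kr^2s(1+s/m)/(n^2\rho)$.

\emph{Upper bound.} Clip the gradients at $S_2$, average them, and add isotropic Gaussian noise. The variance is at most $r^2/n+2pS_2^2/(n^2\rho)$. The bias is at most $r^2/S_2$, and it is zero if $S_2=S$. The choices $S_2=S$ and $S_2=r\sqrt{s_p}$ give the first two terms, because $r^2/s_p\le pr^2s_p/(n^2\rho)$. For the third term, apply Theorem~\ref{thm:utility} with
\[
s=\big\lceil\max\{4r^2/b^2,\;n\sqrt{\rho/K}\}\big\rceil\le\max\{n,m\}.
\]
Here $s\le5s_K$ and $Ks^2\ge n^2\rho$, so the error is $O(r^2/n+W(s_K))$.

\emph{Lower bound.} Let $\hmu$ have bias at most $b$ and error $V<\infty$. Take a constant $J$ whose only nonzero entry is $r$, and let the corresponding coordinate of $y$ be a sign of unknown mean. The anchors carry no information, and the classical bound for a Bernoulli mean gives $V\gtrsim r^2/n$.

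Set $s=\max\{r^2/b^2,r^2/V\}$, so that $36\le s\lesssim N$ and $V\ge r^2/s$. The bias is at most $\min\{b,\sqrt V\}=r/\sqrt s$. Choose
\[
\beta=\frac1{\lfloor s/36\rfloor}\in\Big[\frac{36}s,\frac{72}s\Big],\qquad
q=\max\Big\{1,\Big\lceil\frac{r^2}{\beta S^2}\Big\rceil\Big\}\le\frac1\beta,\qquad a^2=\frac{r^2}{q\beta}.
\]
Then $\frac12\min\{S^2,r^2/\beta\}\le a^2\le S^2$.

If $q>p$, apply Lemma~\ref{lem:dichotomy} instead with $p$ clusters, amplitude $S$ and mass $r^2/(pS^2)>\beta$. This gives $V\gtrsim pS^2/(n^2\rho)$. If $q\le p$, apply it with $q,a,\beta$.

In case (i), either $V\gtrsim pS^2/(n^2\rho)$ or
\[
V\gtrsim\frac{r^2}s+\frac{pr^2s}{n^2\rho}\ge\frac{pr^2s_p}{n^2\rho}.
\]
The last step uses $s\ge r^2/b^2$ and the AM--GM inequality.

In case (ii), we have $1/\gamma\gtrsim s/(s\wedge m)$ and $r^2\beta\le72V$. Therefore $V\gtrsim W(s)+r^2/(s\wedge m)$. If $s\ge s_K$, the first term is at least $W(s_K)$. If $s<s_K$, then $s_K=n\sqrt{\rho/K}$, and the second term is at least $r^2/(s_K\wedge m)=W(s_K)$. \qed

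\subsection{Proof of Theorem~\ref{thm:wall}}

\begin{proof}[Parts (a) and (b)]
Let $\hmu$ have bias at most $b$ and error $V<\infty$. We use the construction above with random cluster masses.

\emph{Step 1: the masses.} Fix a smooth even function $\omega$ with $|\omega|\le1$, $\omega(x+1)=-\omega(x)$, and $\omega=1$ on $[-\frac14,\frac14]$. Its Fourier series has the form $\omega(x)=\sum_\ell\kappa_\ell\cos(\pi\ell x)$, over odd $\ell\ge1$, and $\sum_\ell\kappa_\ell=1$. By smoothness, $\Gamma_0=\sum_\ell|\kappa_\ell|$ and $\Gamma_2=\sum_\ell\ell^2|\kappa_\ell|/\Gamma_0$ are finite absolute constants. For a small constant $c_0\le1/6$, to be fixed in Step 3, put
\[
Q=\lfloor c_0\sqrt s\rfloor,\qquad q=\lfloor Q^2/(8\Gamma_2)\rfloor,\qquad \phi_\ell=\pi\ell/(2Q).
\]
For large $C$ we have $q\ge1$ and $q\asymp Q^2$. If $q>p$, then $b\le r/(6\sqrt p)$, and Lemma~\ref{lem:dichotomy} with $p$ clusters, $a=r$ and $\beta=1/p$ gives $V\gtrsim pr^2/(n^2\rho)$. So assume $q\le p$, and take $a=r$, $K'=1$ and $d=\lfloor p/q\rfloor$.

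Draw the masses independently, with $\beta_j=\frac12\sin^2\phi_\ell$ and $\ell$ chosen with probability $|\kappa_\ell|/\Gamma_0$. Since $\ell$ is odd,
\[
1/(2Q^2)\le\beta_j\le1/2,\qquad \E\beta_j\le2\Gamma_2/Q^2 .
\]
By Markov's inequality, the event $E_j=\{\sum_{j'\ne j}\beta_{j'}\le\frac12\}$ has probability at least $\frac12$. Whenever some $E_j$ holds, the masses define distributions in $\cP(r,r)$. Also $q\beta_j\gtrsim1$, so Lemma~\ref{lem:trace} applies. Below, $H_j,U_j,V_j$ are computed for given masses.

\emph{Step 2: the double zero.} Fix $j$ and masses of the other clusters that satisfy $E_j$. Let $\beta_j=x/2$ with $x\in[0,1]$. The distribution is the mixture $(1-x)\cD_0+x\cD_1$ of those with $\beta_j=0$ and $\beta_j=\frac12$. Thus
\[
H_j=\sum_{i=0}^Nh_i\binom Nix^i(1-x)^{N-i},
\]
where $h_i$ is the expectation of $I_j\ip{\hmu_j,v_j}$ given that exactly $i$ of the $N$ draws come from $\cD_1$. It does not depend on $x$.

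Clearly $h_0=0$. If $i=1$ and $I_j=1$, then cluster $j$ contains no private example. The output is then independent of $\tau_{j1}$, which has mean zero, so $h_1=0$. At $x=i/N$, the value $i$ is a mode of the binomial law and has probability at least $1/(N+1)$. Since $\E\|\hmu\|\le r+\sqrt V$, it follows that $|h_i|\le(N+1)(r+\sqrt V)$.

Substitute $x=\sin^2\phi$ and define
\[
F(\phi)=\frac{9H_j}{r\beta_j}=\frac{18}r\sum_{i=2}^Nh_i\,\frac Ni\binom{N-1}{i-1}(\sin^2\phi)^{i-1}(\cos^2\phi)^{N-i}.
\]
This is an even trigonometric polynomial $\sum_{|k|<N}\hat F_ke^{2\mathrm ik\phi}$ with $F(0)=0$. For real $\phi$ and $t$,
\[
|\sin(\phi+\mathrm it)|^2+|\cos(\phi+\mathrm it)|^2=\cosh2t\le e^{2t^2}.
\]
The binomial theorem gives $|F(\phi+\mathrm it)|\le Me^{2Nt^2}$, where $M=18N(N+1)(1+\sqrt V/r)$. Shifting the Fourier integral to $t=-k/(2N)$ yields $|\hat F_k|\le Me^{-k^2/(2N)}$. Since $F$ is even and $\sum_k\hat F_k=0$,
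\begin{equation}
\label{eq:interp}
\Big|\sum_\ell\kappa_\ell F(\phi_\ell)\Big|=\Big|\sum_{|k|<N}\hat F_k\big(\omega(k/Q)-1\big)\Big|\le4NMe^{-Q^2/(32N)} .
\end{equation}

In part (b), we have $Q\ge4N$ for large $C$, so the left side of \eqref{eq:interp} is zero. In part (a), if the right side exceeds $\frac12$, then
\[
1+\frac{\sqrt V}r\ge\frac{e^{Q^2/(32N)}}{144N^2(N+1)} .
\]
For $s\ge CN\log N$ this gives $V\ge r^2e^{cs/N}$, and we are done. We may therefore assume that the left side is at most $\frac12$, for every $j$ and all other masses satisfying $E_j$. Then $\sum_\ell\kappa_\ell(1-F(\phi_\ell))\ge\frac12$, and so on $E_j$,
\begin{equation}
\label{eq:gap}
\E_{\beta_j}\Big|1-\frac{9H_j}{r\beta_j}\Big|\ge\frac1{2\Gamma_0}.
\end{equation}

\emph{Step 3: clusters without anchors must fill the gap.} For given valid masses, let
\[
\Delta_j=\E\ip{\hmu_j-\mu_j,v_j}=H_j+U_j-r\beta_j/9 .
\]
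The bias is at most $b$ for every value of the hidden parameters, and $\|v_j\|\le1$. Jensen's inequality thus gives $\sum_j\Delta_j^2\le b^2$. By Lemma~\ref{lem:trace},
\[
\Big|1-\frac{9H_j}{r\beta_j}\Big|=\frac{9|U_j-\Delta_j|}{r\beta_j}\lesssim\frac nr\sqrt{\frac{\rho V_j}d}+\frac{Q^2}r|\Delta_j| .
\]
Multiply by $1_{E_j}$, sum over $j$, and average over the masses. With \eqref{eq:gap}, this gives
\[
\frac q{4\Gamma_0}\lesssim\frac nr\sqrt{\frac{\rho qV}d}+\frac{Q^2\sqrt q\,b}r .
\]
Since $Qb/r\le c_0$ and $Q\lesssim\sqrt q$, the last term is $O(c_0q)$. Choose $c_0$ small enough to absorb it into the left side. Then $V\gtrsim r^2qd/(n^2\rho)\ge pr^2/(2n^2\rho)$.
\end{proof}

\begin{proof}[Part (c)]
Let $\bar g$ be the first private gradient, clipped at $2r\sqrt s$. Its mean $\bar\mu$ satisfies $\|\bar\mu-\mu\|\le b/2$. Let $P_0$ project onto the range of the first anchor. Let $P_1,\dots,P_{N-2}$ project onto the ranges of the remaining private and public matrices. Put $\Sigma=\E P_0$, so that $0\preceq\Sigma\preceq I$.

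Given a polynomial $\varphi(\lambda)=\sum_{i=0}^{N-1}c_i(1-\lambda)^i$ with $\varphi(0)=1$, define
\[
u=P_0\sum_ic_i\sum_{l=0}^{i-1}(I-P_l)\cdots(I-P_1)\,\bar g ,
\]
where the product is empty for $l=0$. The vector $u$ lies in a public subspace of dimension at most $K$, and $\|u\|\le R:=2rN\sqrt s\sum_i|c_i|$. Adding $\mathcal N(0,2R^2P_0/\rho)$ gives a $\rho$-zCDP estimator with error $O(KR^2/\rho)$.

By independence, $\E u=(I-\varphi(\Sigma))\bar\mu$. A gradient lies in the range of its own matrix, so Cauchy--Schwarz gives $\ip{v,\bar\mu}\le r\sqrt{v^T\Sigma v}$ for every $v$. Hence
\[
\|\varphi(\Sigma)\bar\mu\|\le r\max_{0\le\lambda\le1}\sqrt\lambda\,|\varphi(\lambda)| .
\]

It remains to choose $\varphi$. Let $D=\lceil8s/N\rceil$ and $G=\lfloor(N-1)/(D+1)\rfloor$. The range of $s$ ensures that $D+1\le N-1$, and so $G\ge N/(8D)$. With $T_k$ denoting the Chebyshev polynomials, set
\[
\varphi(\lambda)=z\cdot\frac{1+2\sum_{k=1}^DT_k(2z-1)}{2D+1},\qquad z=(1-\lambda)^G .
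\]
Then $\varphi(0)=1$, and $\varphi$ has degree at most $N-1$. For $z=\cos^2\phi$, the numerator of the fraction equals $\sin((2D+1)\phi)/\sin\phi$. Also $1-z\ge G\lambda z$. Therefore, for $\lambda>0$,
\[
\sqrt\lambda\,|\varphi(\lambda)|\le\frac{\sqrt\lambda\,z}{(2D+1)\sqrt{1-z}}\le\frac1{(2D+1)\sqrt G}\le\frac1{2\sqrt s}.
\]
The total bias is thus at most $b$. The roots of $T_k(2z-1)$ are positive, so its coefficients alternate in sign and their absolute values sum to $|T_k(-3)|\le6^k$. Hence $\sum_i|c_i|\le6^D$ and $R^2\le r^2N^4e^{Cs/N}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rank}}

Let $\cD$ be a distribution as in the statement whose subspace has dimension less than $k$. Let $\mu$ be its mean, and assume that $\hmu$ has finite variance at $\cD$. For any unit vector $x$, the estimator is unbiased on $(1-\beta)\cD+\beta\,\delta_{(x,\pm1)}$. Its expectation is a polynomial in $\beta$, and differentiating at $\beta=0$ gives
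\[
\sum_{i=1}^n\big(\E[\hmu\mid z_i=(x,\pm1)]-\mu\big)+\sum_{j=1}^m\big(\E[\hmu\mid A_j=x]-\mu\big)=\pm x-\mu .
\]
Here one input is set to the indicated value and the others are drawn from $\cD$.

The anchor terms are the same for both signs, so they cancel when we subtract the two identities. The $\chi^2$ bound in the proof of Lemma~\ref{lem:decouple} remains valid after averaging over the anchors. It shows that each of the remaining $2n$ terms has component along $x$ at most $\sqrt{7\rho\,\mathrm{Var}_\cD\ip{x,\hmu}}$ in absolute value. Hence $\mathrm{Var}_\cD\ip{x,\hmu}\ge1/(7n^2\rho)$. Summing over an orthonormal basis of $\R^p$ proves the claim. \qed

\end{document}
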